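# An Oracle with Compact Sequential-Access Plans for All Solvable Instances and an Infinite Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A plan of exponential length can sometimes be represented by a small program that emits its actions with polynomial delay. Bäckström and Jonsson asked whether every solvable planning instance has a plan with such a representation, a CSAR. They proved that the corresponding statement for random access collapses the polynomial hierarchy. We show that no relativizing proof extends their theorem to sequential access. Allowing both actions and representations to query an oracle, we construct an oracle relative to which the hierarchy is infinite and yet every solvable instance has an optimal plan with a polynomial CSAR. A single polynomial-space algorithm generates all these plans with polynomial delay, after a start-up time that can be kept below any prescribed superpolynomial bound. We also construct an oracle relative to which P = NP but polynomial CSARs do not always exist. The existence of CSARs is thus independent of the collapse of the hierarchy, as far as relativizing proofs are concerned. We do not decide the unrelativized question.

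## 1. Introduction

The usefulness of a compressed object depends on how it can be read. Some applications need to jump to an arbitrary position, while others only read from beginning to end. Plan execution is of the second kind. A plan may be exponentially longer than its instance, but the agent executing it only needs the next action.

Bäckström and Jonsson (2012), henceforth BJ, formalised the two modes as compact random-access representations (CRARs) and compact sequential-access representations (CSARs). Three of their limits are relevant here.

- If one algorithm generates a plan with polynomial delay for every solvable STRIPS instance, then P = NP (BJ Theorem 15).
- If every solvable instance has a plan with a polynomial CRAR, then the polynomial hierarchy collapses (BJ Theorem 25).
- The same follows for CSARs, provided that they can be verified within the hierarchy (BJ Theorem 20).

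They left open whether polynomial CSARs always exist. Liberatore (2005) had obtained negative results for random access and for sequential representations that see only the current state. A CSAR has private memory, so his results do not cover it. Bäckström, Jonsson, and Jonsson (2014) later placed automaton plans between macros and sequential-access representations.

The natural way to finish the picture is to remove the verification hypothesis from BJ Theorem 20. We prove that the resulting statement is false relative to an oracle, although the three results above hold relative to every oracle.

The difficulty is that plans contain the answers to hard problems. An oracle that stores them openly collapses the hierarchy. It can hide each bit of a plan as the parity of superpolynomially many oracle bits, but then the delay is superpolynomial. We therefore hide only one short *hint* for each long segment of the plan. While the algorithm expands one hint into actions, it accumulates the parities that reveal the next. The main task is to make the expansion independent of the hidden information. This is possible because a short segment can witness that a string is in the oracle, but cannot witness that a large region of the oracle is empty.

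Section 2 gives the definitions and the circuit lower bounds that we use. Section 3 constructs the oracle with CSARs and an infinite hierarchy. Section 4 shows that, conversely, P = NP does not yield CSARs by any relativizing proof. Section 5 derives consequences for random access, uniform generation and enumeration, together with a simple consequence of CSARs that holds without oracles. Section 6 discusses related work and open questions.

## 2. Preliminaries

We first give planning instances access to an oracle and then recall some facts about circuits. Logarithms are binary, and strings are read as numbers when convenient.

### 2.1 Planning Relative to an Oracle

An oracle is a set $O\subseteq\{0,1\}^*$. An oracle gate outputs 1 exactly when its input string is in $O$. We use the Finite Functional Planning formalism of BJ, with functions given by circuits.

**Definition 1.** A *circuit instance* $\boldsymbol p$ consists of binary state variables, an initial state, a goal circuit and a set of actions. Each action has a precondition circuit and a circuit computing the successor state. All circuits may contain oracle gates.

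We identify $\boldsymbol p$ with its binary encoding and call the length $n$ of this encoding its *size*. An instance of size $n$ has at most $n$ variables, $n$ actions and $n$ oracle gates, and it queries only strings of length at most $n$. An optimal plan is a shortest one, so it has fewer than $2^n$ actions. By padding, we assume that $n$ exceeds a suitable constant.

**Definition 2.** A *$q$-CSAR* of a plan for an instance of size $n$ is a deterministic oracle machine without input that outputs the plan and halts. Its size, its space including the query tape, and its time for producing each action or halting are all at most $q(n)$. A *$q$-CRAR* obeys the same bounds but maps an index to the action at that position.

We write $\mathrm{SEQ}^O$ for the following statement: for some polynomial $q$, relative to $O$, every solvable circuit instance has a plan with a $q$-CSAR.

**Observation 3.** *$\mathrm{SEQ}^{\varnothing}$ holds if and only if, for some polynomial $q$, every solvable STRIPS instance has a plan with a $q$-CSAR.*

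*Proof.* STRIPS actions have small circuits, which gives one direction. For the other, simulate a circuit instance by a STRIPS instance with a program counter. It selects an original action, evaluates the circuits gate by gate, gets stuck if the precondition fails, and otherwise copies the new state. The goal test is simulated in the same way. Every STRIPS action advances the counter. A plan therefore splits into pieces of polynomial length, one for each original action and one for the goal test. A CSAR for it yields a CSAR for an original plan. □

Thus $\mathrm{SEQ}^{\varnothing}$ is exactly the question of BJ. We say that a proof about it *relativizes* if it remains valid when instances and machines share an arbitrary oracle.

### 2.2 Constant-Depth Circuits

Whenever we speak of depth, circuits have AND and OR gates of unbounded fan-in and negations only at the inputs.

Let $\Sigma_d\mathrm{TIME}^O(t)$ be the class of languages decided by alternating oracle machines with $d$ quantifier blocks in at most $t(n)$ steps for all large $n$. Fix such a machine and an input, and stop the machine after $T$ steps. Its answer is computed from the oracle bits by a circuit of depth $d+2$ and size $2^{O(T)}$ (Furst, Saxe, & Sipser, 1984).

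The Sipser function $\mathrm{Sip}_{D,m}$ has an input $a_z$ for every $z=z_1\cdots z_D$ with $z_i\in\{0,1\}^m$. Its value is $\exists z_1\forall z_2\exists z_3\cdots(a_z=1)$.

The following facts are due to Håstad (1987). Part (c) is the usual iterated switching lemma, in the decision-tree form presented by Beame (1994).

**Theorem 4.** *For every depth $e$ there are constants $c>0$ and $D$ such that the following hold.*

*a) Let $P$ be large. A circuit of depth $e$ and size at most $2^{P^c}$, with at least $P$ inputs, agrees with their parity on a fraction of the assignments that is within $2^{-P^c}$ of $1/2$.*

*b) For large $m$, no circuit of depth $e$ and size at most $2^{2^{cm}}$ computes $\mathrm{Sip}_{D,m}$.*

*c) Take a circuit of depth $e$ and size $S$. Independently leave each input free with probability $(20t)^{-e}$, and otherwise fix it uniformly at random. The resulting function has a decision tree of depth at most $t$, except with probability at most $S2^{-t}$.*

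## 3. Sequential Access without a Collapse

The function $g$ in our main theorem trades the start-up time of the plan generator against the hardness of the hierarchy.

**Theorem 5.** *Let $g$ be a nondecreasing, unbounded integer function with $1\le g(n)\le n^{1/3}$. There is an oracle $O$ with the following properties.*

*a) One deterministic polynomial-space oracle algorithm outputs an optimal plan for every solvable circuit instance. On instances of size $n$ it has polynomial delay after a start-up time of $n^{g(n)^2+O(1)}$.*

*b) $\mathrm{SEQ}^O$ holds, and the represented plans can be taken to be optimal.*

*c) For every $d$, $\mathrm{PH}^O\not\subseteq\Sigma_d\mathrm{TIME}^O(n^{g(n)})$. In particular, $\mathrm{PH}^O$ is infinite.*

We postpone the proof until we have described the algorithm, proved two combinatorial lemmas and set up one stage of the diagonalization.

### 3.1 Tables and Hints

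**Construction 6.** A *hint* for size $n$ is a string of $20n^2$ bits. The *table of size $n$* contains:

1. a segment length $\Lambda$ with $1\le\Lambda<2^n$;
2. a *share* $\mathrm{sh}(\boldsymbol p,i,t)\in\{0,1\}^{20n^2}$ for all $\boldsymbol p\in\{0,1\}^n$, $0\le i\le 2^n$ and $0\le t<\Lambda$;
3. an entry $\mathrm{act}(\boldsymbol p,\eta,t)$, which is an action name or *stop*, for all such $\boldsymbol p$ and $t$ and all hints $\eta$.

Every bit of the table has an address of length $O(n^2)$. We store the bit as the membership in $O$ of a string of length $n^3$, consisting of a 1 followed by the padded address. The table is *correct* if the algorithm in Figure 1 outputs an optimal plan for every solvable instance of size $n$.

```
1  read Λ from the table of size n
2  η := sh(p,0,0) ⊕ ... ⊕ sh(p,0,Λ−1)
3  for i := 0,1,2,... do
4      η' := 0
5      for t := 0,...,Λ−1 do
6          if act(p,η,t) = stop then halt
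7          output act(p,η,t)
8          η' := η' ⊕ sh(p,i+1,t)
9      η := η'
```

Figure 1: The plan generator. The symbol ⊕ denotes bitwise exclusive or.

The algorithm uses polynomial space. Line 2 takes $\Lambda n^{O(1)}$ steps, and from then on the delay is bounded by a fixed polynomial that does not depend on $\Lambda$.

An instance of size $n$ can query only tables of size at most $n^{1/3}$, so there is no circularity. Once all strings of length at most $n$ are settled, we can fill the table of size $n$ correctly in a *trivial* way. Set $\Lambda=1$ and $\mathrm{sh}(\boldsymbol p,i,0)=i$, and let $\mathrm{act}(\boldsymbol p,i,0)$ be action $i+1$ of a fixed optimal plan, or *stop* if there is no such action.

### 3.2 Restrictions and Parities

Consider finitely many variables. Each variable $x$ has a nonempty finite set $D_x$ of *ordinary* values and possibly one additional value $\bot$.

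A *term* specifies some of the variables and a set of allowed values for each of them. A partial assignment *satisfies* the term if it gives an allowed value to every one of these variables. The term is *tame* if each allowed set contains an ordinary value.

A *restriction* $\rho$ is a partial assignment that uses only ordinary values. The variables it leaves unassigned are *free*. A family $F$ of terms is *$K$-narrow under $\rho$* if every total extension of $\rho$ that satisfies a term of $F$ also satisfies a term of $F$ with at most $K$ free variables. The extensions may use $\bot$.

**Lemma 7.** *Let $F$ be a family of tame terms with at most $w$ variables each, where $w\ge1$. Choose $\rho$ by independently leaving each $x$ free with probability $\delta_x\le 1/(8w|D_x|)$, and otherwise giving it a uniformly random ordinary value. Then $F$ is $K$-narrow under $\rho$, except with probability at most $2^{-K}$.*

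*Proof.* Fix orders on the terms and on the variables. For each $\rho$ under which $F$ is not $K$-narrow, fix an extension $\tau$ that witnesses this. Among the terms satisfied by $\tau$, choose a term $C$ whose set $S$ of free variables is smallest. Then $s=|S|>K$.

Extend $\rho$ to a restriction $\rho'$ by assigning the variables in $S$. Give $x$ the value $\tau(x)$ if this is ordinary, and otherwise an ordinary value allowed by $C$. We show that $\rho$ can be recovered from $\rho'$ and $s$ symbols from $\{1,\dots,w\}\times\{0,1\}$.

The decoder maintains a set $R\subseteq S$, initially empty. It also maintains the partial assignment $\rho_R$ obtained from $\rho'$ by using the values of $\tau$ on $R$. Since $\rho_R$ satisfies $C$, there is a first term $C'\in F$ that it satisfies, and the decoder can find this term.

All variables of $C'$ that are free in $\rho$ lie in $S$, because $\rho_R$ assigns no other free variables. Suppose that $R\ne S$ and that they all lie in $R$. Then $\tau$ satisfies $C'$, which has fewer than $s$ free variables, contradicting the choice of $C$. So, as long as $R\ne S$, the term $C'$ contains some $x\in S\setminus R$. The next symbol gives the position of $x$ in $C'$ and says whether $\tau(x)=\bot$. This determines $\rho_{R\cup\{x\}}$. After $s$ symbols the decoder knows $S$, and hence $\rho$.

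Finally,
$$\frac{\Pr[\rho]}{\Pr[\rho']}=\prod_{x\in S}\frac{\delta_x|D_x|}{1-\delta_x}\le(4w)^{-s}.$$
The restrictions with a given value of $s$ therefore have total probability at most $(2w)^s(4w)^{-s}=2^{-s}$. Summing over $s>K$ proves the lemma. □

The second lemma says that information hidden in parities does not help a shallow circuit, even if it depends on the previously hidden information.

**Lemma 8.** *Let $C(a,\beta)$ be a circuit of depth $e$ and size $S$, where $a\in\{0,1\}^N$ and $\beta$ is divided into nonempty blocks $\beta_1,\dots,\beta_r$. For each $i$, let an arbitrary function of $a,\beta_1,\dots,\beta_{i-1}$ prescribe a parity for $\beta_i$. Assume the following.*

1. *$C(a,\beta)=f(a)$ whenever all blocks have their prescribed parities.*
2. *However the inputs outside one block are fixed, $C$ agrees with the parity of that block on a fraction of its assignments that is within $1/(4rN)$ of $1/2$.*

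*Then $f$ has a circuit of depth $e+2$ and size $O(N^2S)$.*

*Proof.* Fix $a$. In the distribution $H_i$, draw the first $i$ blocks successively, each uniformly subject to its prescribed parity, and draw the remaining blocks uniformly.

To compare $H_{i-1}$ with $H_i$, fix all blocks other than $\beta_i$. These have the same joint distribution in both cases. For any Boolean function $h$ of a uniform block and either bit $b$,
$$\bigl|\Pr[h=1\mid\text{parity}=b]-\Pr[h=1]\bigr|=\bigl|\Pr[h=\text{parity}]-\tfrac12\bigr|.$$
The acceptance probability of $C$ thus changes by at most $1/(4rN)$. The circuit is always right under $H_r$, so it errs with probability at most $1/(4N)$ under $H_0$. The distribution $H_0$ is uniform and does not depend on $a$.

Now take the OR of $2N$ ANDs, each over $2N$ copies of $C$, with an independent uniform $\beta$ in every copy. If $f(a)=1$, each AND is true with probability at least $1/2$, and the error is at most $2^{-2N}$. If $f(a)=0$, the error is at most $2N\cdot4^{-2N}$. Both bounds are below $2^{-N}$, so some fixed choice of the random bits works for all $a$. □

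### 3.3 One Stage of the Oracle

A stage is directed against one alternating machine $M$ with $d$ quantifier blocks. Take $D$ from Theorem 4(b) for depth $d+4$. With all quantifiers ranging over $\{0,1\}^m$, define
$$L_D^O=\{1^m:\ \exists z_1\forall z_2\cdots\ \exists x\,\forall y\ \ 0z_1\cdots z_Dxy\notin O\}.$$
This language is in $\mathrm{PH}^O$. The stage will make $M$ err on $1^m$ for one large $m$.

Take $c$ from Theorem 4(a) for depth $d+2$, and fix an integer $\kappa\ge\max(10,10/c)$. Write $g=g(m)$, and let $J$ be the least integer with $3^J\ge g$. Put
$$T=m^g,\qquad P=T^\kappa,\qquad Q=P^{2^J},\qquad N_j=m^{3^j},\qquad \Lambda_j=P^{2^{J-j}-1}.$$
Then $T\le N_J<T^3$, $Q=P\Lambda_0$, $\Lambda_{j-1}=P\Lambda_j^2$ and $\Lambda_{J-1}=P$. Since $2^J\le2g^{2/3}$, we have $Q\le m^{2\kappa g^{5/3}}$. Moreover, $g$ tends to infinity, $g\le m^{1/3}$ and $J=O(\log m)$. Hence, for large $m$,
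$$Q\le m^{g^2}\qquad\text{and}\qquad P\,(16Q^2)^J\le 2^m.\tag{1}$$

For $0\le j<J$, *level $j$* consists of the instances and tables of the sizes $n$ with $N_j\le n<N_{j+1}$. An instance of level $j$ can query only tables of size below $N_j$. In $T$ steps, $M$ cannot query any table of size $N_J$ or more. All strings in the tables of these levels have length below $T^9$.

**Construction 9.** Assume that only finitely many strings are settled, and choose a large $m$ exceeding all their lengths.

For $z\in\{0,1\}^{Dm}$ and $x\in\{0,1\}^m$, the *row* $(z,x)$ consists of the strings $0zxy$ with $y\in\{0,1\}^m$. The $2^m$ rows with the same $z$ form a *group*. We treat each row as a variable. Its ordinary values are the first $Q$ strings $y$, and value $y$ means that $0zxy$ is the only string of the row in $O$. The value $\bot$ means that the row is empty.

Declare absent every unsettled string of length at most $N_J$ that lies in neither a row nor a table. Fill the missing tables of size below $m$ trivially, in increasing order of size.

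A variable is *live* until it is given a value. Initially the live variables are the rows. Perform the following round for $j=0,\dots,J-1$. At its start, every string that an instance of level $j$ can query is either settled or determined by one live variable.

*Step 1: form the terms.* Let $\boldsymbol p$ be an instance of level $j$, let $u,v$ be states, and let $0\le\lambda\le\Lambda_j$. A *run* for $(\boldsymbol p,u,v,\lambda)$ is a sequence of $\lambda$ actions together with answers to all oracle queries made in applying them. With these answers, the actions must be applicable in turn from $u$ and must lead to $v$. Furthermore, some assignment to the live variables must make all the answers correct.

The term of a run consists of the live variables that it queries, each being allowed exactly the values that agree with the answers. Let $F(\boldsymbol p,u,v,\lambda)$ be the family of these terms.

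*Step 2: restrict.* Choose a restriction $\rho_j$ of the live variables under which each family $F(\boldsymbol p,u,v,\lambda)$ is $5n$-narrow, where $n$ is the size of $\boldsymbol p$. Its values become permanent.

*Step 3: fill in the actions.* Give the tables of level $j$ the segment length $\Lambda_j$. Read a hint as a tuple $\eta=(u,v,\lambda,\sigma)$, where $\sigma$ assigns values to at most $5n$ live variables whose strings have length at most $n$. A variable and its value take at most $2n+2$ bits, so $20n^2$ bits suffice.

Take the first run for $(\boldsymbol p,u,v,\lambda)$ whose term is satisfied by $\rho_j\cup\sigma$. For $t<\lambda$, let $\mathrm{act}(\boldsymbol p,\eta,t)$ be action $t+1$ of this run. In all other cases, including malformed hints and hints with no such run, the entry is *stop*.

*Step 4: add the shares.* Every bit of every share of level $j$ becomes a live variable, with ordinary values 0 and 1 and no value $\bot$. For fixed $\boldsymbol p$, $i$ and bit position, the $\Lambda_j$ bits obtained by varying $t$ form a *block*.

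The entries in Step 3 are constants. They depend on the values written in the hint, but not on the values that the live variables eventually receive.

**Lemma 10.** *For large $m$, the restrictions in Construction 9 can be chosen so that the following hold after the last round.*

1. *Every group has a live row, and every block has at least $P$ live bits.*
2. *A parity can be prescribed for the live bits of each block, as a function of the live rows and the live bits of lower levels, such that every assignment obeying these prescriptions makes the tables of all $J$ levels correct.*

*Proof.* For property 1, we maintain that after round $j$ every existing block has at least $\Lambda_j$ live bits and every group has at least $2^m/(16Q^2)^{j+1}$ live rows. Both bounds are at least $P$, the second by (1).

A run in round $j$ makes at most $n\Lambda_j\le w$ queries, where $w=T^3\Lambda_j<Q$. Its term is tame. Indeed, all allowed sets are nonempty. If a row is allowed the value $\bot$, then all answers concerning that row are negative, and they exclude at most $w<Q$ ordinary values.

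Choose $\rho_j$ at random as in Lemma 7, leaving bits free with probability $1/(16w)$ and rows with probability $1/(8Q^2)$. There are at most $2^{4n}$ families for size $n$. Thus the requirement of Step 2 fails with probability at most
$$\sum_{n\ge m}2^{4n}2^{-5n}=2^{1-m}.$$

A block from an earlier round has at least $\Lambda_{j-1}=P\Lambda_j^2$ live bits. The expected number that remain live is at least
$$\frac{P\Lambda_j^2}{16T^3\Lambda_j}\ge2\Lambda_j.$$
The expected number of live rows in a group is likewise at least twice the required number. By the Chernoff bound, a given block or group falls short with probability at most $\exp(-P/4)$. There are at most $2^{T^9}$ blocks and $2^{Dm}$ groups, while $P\ge T^{10}$. Some $\rho_j$ therefore meets all the requirements. The blocks added in Step 4 have exactly $\Lambda_j$ live bits. This proves property 1.

For property 2, fix a level $j$ and any values for the rows and the lower-level bits that are live after the last round. Together with the permanent values, these give a total extension $\tau$ of $\rho_j$. They determine every oracle answer available to an instance of level $j$.

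Let $\boldsymbol p$ be a solvable instance of this level, and take its first optimal plan in some fixed order. Cut the plan into segments of length $\Lambda_j$, followed by one shorter, possibly empty, segment. Number the segments from 0, and suppose that segment $i$ has length $\lambda$ and leads from $u$ to $v$.

Then $\tau$ satisfies a term of $F(\boldsymbol p,u,v,\lambda)$. By narrowness, it satisfies one with at most $5n$ variables that are free in $\rho_j$. Let $\sigma$ be the restriction of $\tau$ to these variables, and put $\eta_i=(u,v,\lambda,\sigma)$.

For this hint, Step 3 finds a run whose term is satisfied by $\rho_j\cup\sigma$, and hence by $\tau$. All answers in this run are correct. The entries for $\eta_i$ therefore describe a valid path of length $\lambda$ from $u$ to $v$, though perhaps not the original segment. These paths concatenate to an optimal plan, and the last one is followed by *stop*.

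It thus suffices that $\bigoplus_t\mathrm{sh}(\boldsymbol p,i,t)=\eta_i$ for every segment $i$. After accounting for the bits with permanent values, this prescribes one parity for the live bits of each block concerned. Prescribe even parity for all other blocks. □

*Proof of Theorem 5.* List all pairs $(d,M)$, each infinitely often, and devote one stage to each item in the list. Carry out Construction 9 as in Lemma 10.

In each group $z$, select one live row and give all the other live rows the ordinary value $0^m$. For a new Boolean variable $a_z$, give the selected row the value $\bot$ if $a_z=1$ and the value $0^m$ otherwise. Restrictions use only ordinary values, so group $z$ contains an empty row exactly when $a_z=1$. Consequently,
$$1^m\in L_D^O\iff \mathrm{Sip}_{D,m}(a)=1.$$

Let $\beta$ consist of the live share bits, with the blocks ordered by level. Every oracle bit that $M$ can reach in $T$ steps is now a constant, the negation of some $a_z$, or a bit of $\beta$. The answer of $M$ on $1^m$, when stopped after $T$ steps, is therefore a circuit $C(a,\beta)$ of depth $d+2$ and size $2^{O(T)}$.

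Suppose that $C(a,\beta)=\mathrm{Sip}_{D,m}(a)$ whenever all blocks have their prescribed parities. We apply Lemma 8 with $N=2^{Dm}$ and $r\le2^{T^9}$. Its second assumption follows from Theorem 4(a), because every block has at least $P$ live bits and
$$2^{-P^c}\le2^{-T^{10}}\le\frac1{4rN}.$$
We obtain a circuit of depth $d+4$ and size $2^{O(T)}$ for $\mathrm{Sip}_{D,m}$. Since $T=2^{o(m)}$, this contradicts Theorem 4(b).

Hence some pair $(a,\beta)$ obeys all the prescriptions and makes $M$ err. Make these values permanent. All tables of size below $N_J$ are now correct, and all strings of length at most $N_J$ are settled. Later stages can affect neither these tables nor the error.

In the limit, every table is correct. For each $d$, every machine with $d$ quantifier blocks, stopped after $m^{g(m)}$ steps, disagrees with the corresponding $L_D^O$ on infinitely many inputs $1^m$. Since $n^{g(n)}$ exceeds every polynomial, this proves (c).

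By (1) and the monotonicity of $g$, the segment length for size $n$ is at most $n^{g(n)^2}$. This proves (a). For (b), build $\boldsymbol p$ and the result of line 2 into the algorithm of Figure 1. □

## 4. A Collapse without Sequential Access

One might expect at least the opposite implication, that CSARs exist if the hierarchy collapses completely. This also fails relative to an oracle.

**Theorem 11.** *There is an oracle $O$ such that $\mathrm P^O=\mathrm{NP}^O$ and $\mathrm{SEQ}^O$ is false.*

The hard instances force the plan to make many choices, each of which is checked by a parity computation.

**Construction 12.** Let $R,\Lambda<2^m$. The *data strings* are the strings $0ibt$ with $i,b,t\in\{0,1\}^m$, $i<R$ and $t<\Lambda$. Their membership bits for fixed $i,b$ form *block* $(i,b)$.

The instance $\boldsymbol p(m,R,\Lambda)$ enforces the following sequence for $i=0,\dots,R-1$.

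1. A string $b$ is chosen by $m$ actions, one for each bit.
2. The bits of block $(i,b)$ are added modulo 2 by $\Lambda$ actions.
3. One action, applicable only if the sum is odd, clears the registers and increments $i$.

The goal is $i=R$. With binary counters, the instance has size at most $m^{c_0}$ for an absolute integer constant $c_0\ge2$.

*Proof of Theorem 11.* Give each oracle circuit with an encoding of length $\ell$ a *code word* of length $\ell^2$, consisting of a 1 followed by the padded encoding. Put the code word in $O$ exactly when the circuit is satisfiable relative to $O$. Other strings beginning with 1 are absent. The circuit queries only strings of length at most $\ell$, so any choice of the strings beginning with 0 determines $O$ by induction on length. Satisfiability of oracle circuits is $\mathrm{NP}^O$-complete, and hence $\mathrm P^O=\mathrm{NP}^O$.

Stage $e=1,2,\dots$ defeats the polynomial $n^e$. Let $k=ec_0$, take a large $m$ exceeding the lengths of all settled strings, and put
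$$R=m^k,\qquad t_0=m^{k+1},\qquad\delta=(20t_0)^{-2k},\qquad\Lambda=4m/\delta.$$
Apart from the data strings, declare absent all unsettled strings of length at most $m^k$ that begin with 0.

The membership of any string of length at most $m^k$ is computed from the data bits by a circuit of depth $2k$ and size $2^{O(m^k)}$. To see this, note that the membership of a code word of length $\ell^2$ is a DNF of size $2^{O(\ell)}$ in the membership bits of strings of length at most $\ell$. Strings of length at most $m$ do not depend on the data, so $\lceil\log k\rceil$ substitutions suffice.

Apply a random restriction that leaves each data bit free with probability $\delta$. By Theorem 4(c) and a union bound, with probability $1-o(1)$ all these membership functions get decision trees of depth at most $t_0$. The probability that some block has no free bit is at most $2^{2m}\exp(-4m)$. Fix a restriction for which all the trees exist and every block has a free bit, and then fix all but one free bit in each block. The remaining variables can be identified with the parities of the blocks.

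For each of the $2^{mR}$ vectors $(b_0,\dots,b_{R-1})$, consider the oracle in which exactly the blocks $(i,b_i)$ are odd. The instance $\boldsymbol p(m,R,\Lambda)$ then has a unique plan. This plan has length $L=R(m+\Lambda+1)$, and it determines the vector.

An $n^e$-CSAR for the plan has size at most $R$, runs for at most $(L+1)R$ steps and queries only strings of length at most $R$. Any fixed machine held to these bounds is simulated by a decision tree on the block parities, without repeated queries, of depth at most $\Delta=(L+1)Rt_0$. On our oracles, at most $R$ of the answers in this tree are "odd". Thus at most $(\Delta+1)^R$ leaves are reached, and the machine has at most that many different outputs.

There are fewer than $2^{R+1}$ machines of size at most $R$. Since $\Delta$ is polynomial in $m$,
$$2^{R+1}(\Delta+1)^R<2^{mR}$$
for large $m$. For some vector, therefore, the unique plan has no $n^e$-CSAR. Settle all strings of length at most $m^k$ accordingly and continue with the next stage. □

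## 5. Consequences

One family of instances connects our results with random access, uniform generation and enumeration.

**Construction 13.** Let $W(x,y)$ be an oracle circuit with $x\in\{0,1\}^m$, and let $Y=\{x:\exists y\ W(x,y)=1\}$. The instance $\mathrm{list}(W)$ enforces three phases.

1. Choose a number $c\le2^m$, one bit at a time.
2. Perform $c$ rounds. Each round chooses $x$ and $y$ one bit at a time. It can be completed only if $W(x,y)=1$ and $x$ exceeds the $x$ of the preceding round, if there is one.
3. Run deterministically through all pairs $(x,y)$, one action per pair. After each $x$, execute an action *yes* or *no* according to whether $x\in Y$. The goal is reached at the end if the number of *yes* actions is $c$.

The instance has polynomial size and is always solvable. Every plan announces $|Y|$ and then lists $Y$ in increasing order, using polynomially many actions per element.

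**Corollary 14.** *For every function $f(n)=n^{\omega(1)}$, there is an oracle relative to which the polynomial hierarchy is infinite and the following hold for solvable circuit instances.*

1. *Polynomial CSARs always exist, but for no polynomial $q$ does every instance have a plan with a $q$-CRAR.*
2. *One algorithm generates optimal plans with polynomial delay and space after $O(f(n))$ start-up time. No algorithm generates plans with polynomial delay after polynomial start-up time.*
3. *Given an oracle circuit $W$ of size $s$, one algorithm lists $Y$ in increasing order with polynomial delay and space after $O(f(s))$ start-up time.*

*Proof.* Apply Theorem 5 with a sufficiently slowly growing $g$. This gives the positive statements in 1 and 2. For 3, run the plan generator on $\mathrm{list}(W)$ until the second phase ends.

The *yes* and *no* actions of a plan for $\mathrm{list}(W)$ occupy an arithmetic progression of positions. A CRAR and this progression thus decide $Y$ in polynomial time. If polynomial CRARs always existed, we would have $\mathrm{NP}^O\subseteq\mathrm P^O/\mathrm{poly}$, and the hierarchy would collapse by the relativizing theorem of Karp and Lipton (1980). Finally, the first phase reveals whether $Y$ is empty, so polynomial start-up time would give $\mathrm P^O=\mathrm{NP}^O$. □

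The negative statements are the relativized forms of BJ Theorems 25 and 15. The positive statements show how far these theorems can be taken by relativizing proofs. The first does not extend to sequential access, and the second does not tolerate any superpolynomial allowance for the first action.

BJ Theorem 20 also relativizes, since its proof only guesses and verifies a representation. Without the verification hypothesis, it would put $\mathrm{PSPACE}^O$ inside a level of the hierarchy, which is false for our oracle.

CSARs do have a worst-case cost, but the one we can prove lies at the exponential scale. It follows from a simple checkpointing argument.

**Proposition 15.** *For every oracle $O$, including the empty one, $\mathrm{SEQ}^O$ implies that every language in $\mathrm{NP}^O$ has oracle circuits of size $2^{m/2}m^{O(1)}$ on inputs of length $m$.*

*Proof.* Let $W$ verify the language at length $m$. A CSAR for a plan for $\mathrm{list}(W)$ yields a machine that lists $Y$ with polynomial space and delay. Record the first element listed and every $\lceil2^{m/2}\rceil$-th element after it, each with the configuration of the machine at that moment.

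On input $x$, the circuit selects the last recorded element that is at most $x$, and rejects if there is none. It resumes the machine for $2^{m/2}m^{O(1)}$ steps, and accepts if $x$ is the selected element or is listed during these steps. Each record and each step costs polynomially many gates. □

## 6. Discussion

We close by placing the techniques in context and listing what remains open.

### 6.1 Additional Related Work

Drucker (2013) and Drucker, Nederlof, and Santhanam (2016) rule out short descriptions of the witnesses for many explicitly given NP instances, unless the hierarchy collapses. A CSAR may be longer than its entire instance, so those results do not apply to it. Theorem 5 shows that no relativizing adaptation closes this gap.

Several of our ingredients have earlier sources.

- Impagliazzo (2011) and Hirahara and Nanashima (2021) use successive random restrictions to build oracles whose answers depend only on the part already fixed.
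- Aaronson, Ingram, and Kretschmer (2022) hide answers from the hierarchy in Forrelation instances and remove them by a hybrid argument. Lemma 8 is the parity analogue, combined with amplification in the style of Ajtai and Ben-Or (1984).
- Theorem 11 resembles the oracle with P = NP and BQP ≠ QCMA of Aaronson et al. It uses a coding method that goes back to Baker, Gill, and Solovay (1975).
- Lemma 7 follows the encoding method of Razborov (1995). Its choice of a smallest set of free variables parallels the minimal fragments of Park and Pham (2024).

The additional ideas here are the expansion of short hints into long plan segments while the next hint is being read, and the use of a value $\bot$ that no segment can certify. The second idea lets an unbounded number of restrictions simplify all plan segments without reducing the depth of the Sipser function.

### 6.2 Conclusions and Open Questions

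An infinite hierarchy excludes polynomial CRARs for general planning by a relativizing argument. We have shown that it does not exclude polynomial CSARs by any such argument. This remains so for optimal plans, and even if every fixed number of alternations needs more than $2^{n^{1/3}}$ time for some language in the hierarchy. In the other direction, no relativizing argument derives CSARs from P = NP.

The unrelativized question is not decided here, and arguments that exploit the gates of the instance, such as arithmetization, are not covered by our oracles. It would be interesting to know whether the barrier extends to them. There is also a quantitative gap. By Proposition 15, a sufficiently strong exponential circuit lower bound for NP excludes polynomial CSARs, and we do not know whether the exponent $1/2$ is optimal relative to some oracle.
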